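# Balanced but Mispriced: Limits of Oracle-free Rewards for Market Making in DeFi

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker without a price oracle must judge its quotes by the trades they attract. ZeroSwap rewards a small spread and a small imbalance over a window of recent trades, and limits how fast quotes can move. Its main reinforcement learning theorem states that maximizing this reward tracks the hidden price within a constant factor of the Bayesian market maker. We show that this guarantee is false, and give a reward for which it holds.

For Glosten–Milgrom traders and a single price jump, every optimal policy accumulates squared error linearly in time once the window holds three trades. Now let traders see a random-walk price through regular noise of scale $\eta$, such as Gaussian or Laplace noise, and maximize the long-run reward. There is a transition at windows of order $\eta$. As $\eta$ and the ratio of window length to $\eta$ grow, optimal policies place both quotes on the same side of the price, arbitrarily many multiples of $\eta$ away, in almost every slot. For these traders, no reward that is bounded above and reads only a finite window of trades and spreads strictly favors accurate pricing.

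A parameter-free reward that also reads the last quote change avoids these failures. Its optimal policies have bounded total error after a single jump in a bounded range. For noisy traders and jump probability $\sigma\gtrsim\eta^{-2}$, their long-run squared error, truncated at $\eta^2$, is $\Theta(\eta\sqrt\sigma)$. No oracle-free market maker has a smaller order of error.

## 1 Introduction

Automated market makers supply much of the liquidity in Decentralized Finance. Their prices lag those of larger exchanges, and their liquidity providers pay for the lag through arbitrage [12]. An oracle can shorten the lag, but it has to be trusted. It is therefore natural to ask a market maker to infer the external price from its own trades.

Training such a market maker by reinforcement learning raises a second difficulty. The reward cannot use the external price either. Nadkarni, Hu, Rana, Jin, Kulkarni and Viswanath [13] address this in *ZeroSwap*. Correct quotes attract buyers and sellers equally, so they penalize the squared imbalance of recent trades. They anticipate two exploits. A spread penalty discourages the agent from driving informed traders away. A limit on quote changes prevents it from jumping between very high and very low prices.

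Theorem 3 of [13] states that these precautions suffice. After a single price jump, the cumulative squared error of the reward-maximizing policy should be at most a constant multiple of that of the Bayesian policy. The obvious next steps are to improve the constant, to let the price move, and to cover the noisy traders of that paper's appendix. We determine how far this program can go, keeping both precautions in force. Our contributions are as follows.

**A counterexample.** No constant works. In the original trader model, optimal policies have linear cumulative error for every window of at least three trades, and of at least two with discounting. This includes instances where the Bayesian error is bounded (Section 4.2).

**A transition in the window length.** Let traders observe a random-walk price with noise of large scale $\eta$, and let the objective be long-run reward. Windows longer than a constant times $\eta^{2/3}$ force mean squared error of order at least $\eta^{4/3}$. Once the window is much longer than $\eta$, the optimal policy is so far from the price that nearly every trader profits at its expense. Its loss per slot exceeds any given multiple of $\eta$. This change happens at windows of order exactly $\eta$ (Section 4.3).

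**A barrier for a class of rewards.** With noisy traders, no function of a finite window of trades and spreads, bounded above, makes accurate pricing strictly optimal in the long run (Section 4.4).

**An order-optimal reward.** We add one term, the latest trade times the latest change of the mid price, to the reward with a two-trade window. This restores the single-jump guarantee. For noisy traders and a random walk with $\sigma\gtrsim\eta^{-2}$, it attains the best possible truncated error up to a constant. The coefficient of the new term is 4, and no smaller coefficient works (Section 5).

Like Theorem 3 of [13], these results concern policies that maximize a reward. They do not concern the convergence of a particular learning algorithm.

## 2 Related work

Our question comes from automated market making, and our methods come from stochastic control.

**Oracle-free market making:** The trader model is due to Glosten and Milgrom [6]. Das [5] computes Bayesian quotes for it, and Chan and Shelton [4] use reinforcement learning with a reward that sees the hidden price. The closest work is [13], from which we take the models, the action space, the reward and the risk. Its sequel [14] derives adaptive curves for noisy traders by Kalman filtering, rather than by maximizing a surrogate reward. We know of no earlier lower bound for the imbalance reward.

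**Inventory control:** Dealers skew their quotes to attract offsetting trades [1, 8]. Our first counterexample applies this familiar mechanism to the trade window. Lemma 3 is a form of the tradeoff between output variance and control effort [2]. The transition for long windows has a different cause: a window sum cannot see a periodic order flow of mean zero.

**Reward hacking:** Skalse et al. [17] formalize the failure of proxy rewards. Ring and Orseau [16] and Lang et al. [10] study agents that improve what is observed at the expense of the hidden state. Zhu and Chang [18] report related failures in pricing agents experimentally. Our repaired reward draws on two older ideas. Kesten [9] uses agreement between successive signs to detect distance from a root. Ng, Harada and Russell [15] use telescoping potentials to modify rewards. Our potential depends on the hidden price and appears only in the analysis.

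## 3 Price and trader behaviour model

Time is indexed by $t=1,2,\dots$, with one trader per slot.

**External price process:** The hidden price is $x_t\in\mathbb Z$. We use two settings.

- *Single jump.* The price is constant, and is drawn from a prior on the interior of a finite integer interval $I\ni0$. The mid price is confined to $I$. The proof in [13] also uses a bounded range.
- *Random walk.* Here $x_1=0$, and each step is $+1$ or $-1$ with probability $\sigma/2$ each, and $0$ otherwise. The case $\sigma=0$ is a known constant price.

**Market maker:** The ask and bid are $p_a^t=m_t+\delta_t$ and $p_b^t=m_t-\delta_t$, for integers $m_t$ and $\delta_t\ge0$. Both integers start at zero and change by at most one per slot, as in Algorithm 2 of [13]. A policy may use all past trades and quotes, independent randomness, and the model parameters. Write $z_t=x_t-m_t$.

**Trader behavior:** The trader buys ($d_t=1$), sells ($d_t=-1$), or abstains ($d_t=0$). Traders are drawn independently of each other and of the price.

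- A *classical* trader is informed with probability $\alpha\in(0,1)$. It then buys if $x_t>p_a^t$, sells if $x_t<p_b^t$, and otherwise abstains. An uninformed trader buys or sells by a fair coin.
- A *noisy* trader applies the informed rule to the valuation $x_t+\eta\zeta_t$, where $\eta\ge1$ and $\zeta_t$ has density $f$ and distribution function $F$.

We assume that $f$ is positive, even, nonincreasing on $[0,\infty)$ and absolutely continuous, with finite first moment and finite Fisher information. Gaussian and Laplace densities qualify.

**Objective:** Let $W=H+1$ be the window length, and set $d_t=0$ for $t\le0$. The reward of [13] is

$$r_t=-n_t^2-\mu\,(p_a^t-p_b^t)^2,\qquad n_t=\sum_{s=t-H}^{t}d_s. \tag{1}$$

That paper states a discounted objective and analyzes the undiscounted sum. Our counterexample covers both. For long-run statements we write

$$\langle Y_t\rangle=\limsup_{T\to\infty}\frac1T\sum_{t\le T}E[Y_t].$$

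The long-run reward is $-\langle-r_t\rangle$. A policy is *$\varepsilon$-optimal* if this is within $\varepsilon$ of its supremum over policies.

**Measuring performance:** The pricing error and the cumulative risk are

$$\rho_t=(x_t-p_a^t)^2+(x_t-p_b^t)^2=2z_t^2+2\delta_t^2,\qquad R_T=\sum_{t\le T}E[\rho_t].$$

For noisy traders we also use the *truncated risk* $\bar R=\langle\min(\rho_t,\eta^2)\rangle$, since their response saturates at distances of order $\eta$. Lower bounds on $\bar R$ also bound $\langle\rho_t\rangle$ from below. The monetary loss is

$$l_t=(x_t-p_a^t)\mathbf 1_{\{d_t=1\}}+(p_b^t-x_t)\mathbf 1_{\{d_t=-1\}}.$$

## 4 Lower bounds for the imbalance reward

### 4.1 Details and intuition

Correct quotes make the imbalance zero on average, but leave it with variance of order $W$. The reward penalizes this variance, and mispricing can reduce it in two ways.

The first is *steering*. After a chance run of buys, the market maker quotes too high and attracts a sale. The proof in [13] treats trades as independent given the sequence of quotes. This omits steering, in which later quotes depend on earlier trades.

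The second is *resonance*. With noisy traders, a correct quote makes the next trade as unpredictable as possible, while a distant quote nearly determines it. A policy can quote far too low for half a window, far too high for the other half, and repeat. Every window then holds almost equally many buys and sells. The limit on quote changes only slows the crossings, which occupy a small part of a long window.

### 4.2 Classical traders

**Theorem 1.** *Consider a single jump, classical traders and any $\mu\ge0$. In each case below there are $c,C>0$, independent of $T$, such that*

$$R_T\ge cT-C.$$

1. *$H\ge2$, and the policy maximizes $E\sum_{t\le T}r_t$.*
2. *$H\ge1$, and the policy maximizes $E\sum_{t\ge1}\gamma^tr_t$ for a fixed $\gamma\in(0,1)$.*

*For a two-point prior, the Bayesian Glosten–Milgrom policy has $\sup_TR_T<\infty$.*

The ratio of the two risks therefore grows linearly in $T$, contradicting Theorem 3 of [13]. The reason is that steering yields a fixed gain whenever the preceding $H$ trades are all buys. A policy that is almost always accurate forgoes this gain. The proof is in Appendix A.1.

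### 4.3 Noisy traders

Steering by one tick is enough for Theorem 1. With noisy traders, the forced errors are much larger.

**Theorem 2.** *Fix $f$ and $\mu>0$. Consider noisy traders, a random walk with any $\sigma\in[0,1]$, and any 1-optimal policy for (1).*

1. *There are $c,C>0$, depending only on $f$ and $\mu$, such that $\eta\ge C$ and $W\ge C\eta^{2/3}$ imply*
$$c\,\eta^{4/3}\le\bar R\le C\,W^2.$$
2. *For all $A,\varepsilon>0$ there is $K=K(f,\mu,A,\varepsilon)$ such that $\eta\ge K$ and $W\ge K\eta$ imply*
$$\big\langle\mathbf 1_{\{|z_t|<\delta_t+A\eta\}}\big\rangle\le\varepsilon,\qquad \liminf_{T\to\infty}\frac1T\sum_{t\le T}E[l_t]\ge A\eta.$$

In the second case, outside a fraction $\varepsilon$ of the slots, both quotes are on the same side of the price and at least $A\eta$ away. As $\eta\to\infty$ with $W\ge C\eta^{2/3}$, the two parts give

$$\frac{\bar R}{\eta^2}\longrightarrow\begin{cases}0&\text{if }W/\eta\to0,\\ 1&\text{if }W/\eta\to\infty.\end{cases}$$

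The second limit is the worst value any policy can have.

The exponent $2/3$ comes from the limit on quote changes. In $\tau$ slots near the price, noise moves the imbalance by about $\sqrt\tau$, while a change of course moves it by about $\tau^2/\eta$. These balance at $\tau\asymp\eta^{2/3}$, so each slot near the price costs order $\eta^{2/3}$. At distance $B\eta$, the cost can be reduced to order

$$\left(\frac{(1-F(B))^2}{f(B)}\right)^{2/3}\eta^{2/3}.$$

The prefactor has infimum zero when the noise has a finite first moment. A resonating policy achieves this smaller cost, so an optimal policy can rarely be near the price. The proof is in Appendix A.2.

### 4.4 Other rewards of trades and spreads

One might hope to avoid these effects by reweighting the window or replacing the square. Call a policy *accurate* if $\langle\rho_t\rangle=0$.

**Theorem 3.** *Consider noisy traders and a known constant price. Let the reward be any fixed function of $(d_s,\delta_s)_{s=t-H}^t$ that is bounded above. Then one of the following holds.*

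1. *Some inaccurate policy beats all accurate policies in long-run reward by a fixed positive margin.*
2. *All zero-spread policies, however inaccurate, have the same long-run reward, and no accurate policy earns more.*

At zero spread the next trade has two outcomes. If the reward ever prefers one, mispricing makes it more likely. If it never does, it cannot distinguish good mid prices from bad ones. The proof is in Appendix A.3.

## 5 A reward that tracks the price

### 5.1 Reward design

Theorem 3 suggests that the reward should also read the mid price. A sale after a buy is evidence of a correct quote, but less so if the market maker has just raised its price. We remove the credit for such induced reversals by using, for $t\ge2$,

$$\tilde r_t=-(d_t+d_{t-1})^2-3\,(p_a^t-p_b^t)^2+\kappa\,d_t\,(m_t-m_{t-1}),\qquad\kappa=4. \tag{2}$$

This is (1) with $H=1$ and $\mu=3$, plus one term. It uses two slots of public data and none of $\alpha,\sigma,\eta,f$.

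### 5.2 Theoretical guarantees

**Theorem 4.**

1. *For a single jump, with classical or noisy traders, every maximizer of $E\sum_{t=2}^T\tilde r_t$ has $R_T$ bounded by a constant that depends on the instance but not on $T$.*
2. *For noisy traders and a random walk, every $\varepsilon$-optimal policy for (2) satisfies*
$$\bar R\le C\,(\eta\sqrt\sigma+1+\varepsilon\eta^2).$$
3. *In the same setting, if $\eta\sqrt\sigma\ge C$, every oracle-free quoting rule has $\bar R\ge c\,\eta\sqrt\sigma$. This holds even for real-valued quotes with unrestricted changes.*
4. *For every $\kappa<4$, part 1 fails for noisy traders with sufficiently large $\eta$. Even with a known price, maximizers have $R_T=\Omega(T)$.*

*The constants in parts 2 and 3 depend only on $f$.*

The Bayesian policy has positive risk in the first slot whenever the prior is not a point mass. Part 1 therefore gives a constant-factor comparison of the kind sought in [13]. Parts 2 and 3 extend the comparison to a moving price, for truncated risk, against every oracle-free rule and uniformly in $\eta$ and $\sigma$ with $\eta\sqrt\sigma\ge C$.

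The proof rests on an exact identity. At $\kappa=4$, the effect of a quote change is a telescoping term minus a nonnegative penalty. The penalty vanishes when the mid price stays still or follows the last trade. What remains measures the pricing error. The details are in Appendix A.4.

## 6 Discussion

**Longer windows:** A longer window estimates a fixed mispricing more precisely. Once the agent optimizes against it, a longer window also leaves more time for large swings. Theorem 2 locates the scale at which such swings take over. It does not determine the exact risk for $\eta^{2/3}\ll W\ll\eta$.

**Rewards and learning algorithms:** Our results do not contradict the simulations in [13]. A particular learner need not find the optimal history-dependent policy. Theorem 2 also uses the long-run objective, and we do not claim it for a fixed discount factor. Whether a small Q-table can optimize (2) remains open.

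**Tracking and zero profit:** Reward (2) controls the pricing risk, which is the subject of Theorem 3 of [13]. It favors a zero spread and does not enforce zero expected profit. Setting a break-even fee is a separate problem.

## A Proofs

Let $\mathcal G_t$ contain everything determined before trader $t$ is drawn, including $x_t$, the current quotes, and the types and valuations of earlier traders. Put

$$\psi_t=E[d_t\mid\mathcal G_t],\qquad \xi_t=d_t-\psi_t.$$

The $\xi_t$ are martingale differences. A slot is *exact* if $z_t=\delta_t=0$. Every other slot has $\rho_t\ge2$.

Let $\psi(z)$ be the mean trade at zero spread and error $z$. It is $\alpha\operatorname{sgn}z$ for classical traders and $2F(z/\eta)-1$ for noisy traders.

For noisy traders, $\psi$ has Lipschitz constant $L=2f(0)/\eta$, and $\psi_t=\frac12[\psi(z_t-\delta_t)+\psi(z_t+\delta_t)]$. Hence

$$|\psi_t|\le L|z_t|,\quad|\psi_t-\psi(z_t)|\le L\delta_t,\quad|\psi_{t+1}-\psi_t|\le3L,\quad\Pr[d_t=0\mid\mathcal G_t]\le L\delta_t. \tag{3}$$

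Also $|\psi(z)|\ge2f(1)\min(|z|/\eta,1)$, so

$$\min(\rho_t,\eta^2)\le C\eta^2\psi(z_t)^2+2\delta_t^2. \tag{4}$$

### A.1 Proof of Theorem 1

Take $\gamma=1$ in the first case. Define

$$w_j=\sum_{i=0}^{H-j}\gamma^i,\qquad S_t=\sum_{j=1}^Hw_jd_{t-j},\qquad\bar S=\sum_{j=1}^Hw_j.$$

Expand $n_t^2$ and assign each product to its later trade. For $\gamma<1$ this gives

$$\sum_t\gamma^tn_t^2=\sum_t\gamma^t(w_0d_t^2+2d_tS_t).$$

For $\gamma=1$, the same holds for sums over $t\le T$, with error at most $W^3$.

Let $k_t\in\{-1,0,1\}$ be the action an informed trader would take. Then $E[d_t\mid\mathcal G_t]=\alpha k_t$ and $E[d_t^2\mid\mathcal G_t]=1-\alpha+\alpha k_t^2$. Up to a policy-independent term, and the bounded error when $\gamma=1$, the negative expected reward is $E\sum_t\gamma^tg_t$, where

$$g_t=\alpha(w_0k_t^2+2k_tS_t)+4\mu\delta_t^2.$$

We have $g_t=0$ in exact slots and $g_t\ge-2\bar S$ always. Let $q_t$ be the probability that slot $t$ is not exact under the optimal policy, and put $M_T=\sum_{t\le T}q_t$. It suffices to prove $M_T\ge cT-C$.

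A *steering round* lasts $W$ slots, all at zero spread. Quote the true price for $H$ slots. In the last slot, quote one tick higher if those $H$ trades were all buys, and otherwise stay. Only the last slot contributes, and there $E[g_t]=-\beta$ with

$$\beta=\alpha(2\bar S-w_0)\left(\frac{1-\alpha}2\right)^H.$$

This is positive. In the first case $2\bar S-w_0=H^2-1$. In the second, $2\bar S-w_0\ge w_1-\gamma^H>0$.

*Finite horizon.* Sweep the mid price back and forth across $I$ at zero spread until a trader abstains. An abstention reveals the price, and each pass produces one with probability at least $\alpha$. Then repeat steering rounds. This policy has $E\sum_{t\le T}g_t\le-\beta T/W+O(1)$. Optimality gives $2\bar SM_T\ge\beta T/W-O(1)$.

*Discounted reward.* Fix $t\ge2$. On the observable event $\delta_{t-1}=0$, modify the optimal policy from slot $t$ onward. Treat $m_{t-1}$ as the price, play one steering round, and then quote $m_{t-1}$ forever. Omit the upward step if it would leave $I$, which cannot happen if slot $t-1$ was exact.

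The modified continuation $\sum_{s\ge t}\gamma^{s-t}g_s$ has mean $-\beta\gamma^H$ if slot $t-1$ was exact. It is always at most $K_0=(w_0+2\bar S)/(1-\gamma)$. Earlier terms are unchanged, so optimality implies

$$-2\bar S\sum_{s\ge t}\gamma^{s-t}q_s\le-\beta\gamma^H(1-q_{t-1})+K_0q_{t-1}.$$

Summing over $2\le t\le T+1$ gives the required bound:

$$\beta\gamma^HT\le\Big(\beta+K_0+\frac{2\bar S}{1-\gamma}\Big)M_T+\frac{2\bar S}{(1-\gamma)^2}.$$

*The Bayesian policy.* Its ask and bid are the posterior means given a buy and a sale. For a prior on two points at distance $\Delta$, both lie strictly between the points. Each trade thus points toward the true price with probability $(1+\alpha)/2$. If $u_t$ is the posterior probability of the upper point after $t$ trades, Bayes' rule gives

$$E\sqrt{u_t(1-u_t)}=(1-\alpha^2)^{t/2}\sqrt{u_0(1-u_0)}.$$

Each quote is executed with probability at least $(1-\alpha)/2$ given $\mathcal G_t$, and the executed quote is the new posterior mean. Hence $E\rho_t\le\frac{2\Delta^2}{1-\alpha}E[u_t(1-u_t)]$, which is summable. ∎

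### A.2 Proof of Theorem 2

We first construct a policy with small imbalance. We then show what any policy with equally small imbalance must do.

#### A.2.1 A resonating policy

For $B\ge0$, put $v=4F(B)(1-F(B))$ and $\theta(B)=(v^2/f(B))^{2/3}$.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. For each $B\ge0$ there is $K=K(f,B)$ such that, if $\eta\ge K$ and either $B=0$ or $W\ge K\eta$, some zero-spread policy has*

$$\langle n_t^2\rangle\le C_0\,\theta(B)\,\eta^{2/3}.$$

*Moreover, $\inf_B\theta(B)=0$.*

*Proof.* If the infimum were positive, then $f\le C(1-F)^2$ on $[0,\infty)$. Integrating $(1/(1-F))'\le C$ gives $1-F(u)\ge1/(2+Cu)$. This contradicts the finite first moment.

In the rest of the proof, constants may depend on $f$ and $B$ unless called absolute, and $\eta$ is large. Write $[a]_h$ for $a$ clipped to $[-h,h]$.

*The policy.* Define the scheduled mispricing

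$$o_t=\Big[\frac W{8\pi}\sin\frac{2\pi t}W\Big]_{B\eta}.$$

This sequence is odd and $W$-periodic, with increments at most $1/4$ in absolute value. Thus $\psi(o_t)$ sums to zero over every window. Call a slot *flat* if $|o_t|=B\eta$. Every slot at distance at least $7B\eta$ from the multiples of $W/2$ is flat. Set

$$D_t=\sum_{1\le s<t}(d_s-\psi(o_s)),\qquad\text{so that}\quad n_t=D_{t+1}-D_{t+1-W}\quad(t\ge W). \tag{5}$$

Let $\tau$ be the least positive even integer with $f(B)\tau^2/(8\eta)\ge\sqrt{v\tau}$, and put $h=\sqrt{v\tau}$. Then $\tau\asymp\eta^{2/3}$ and $h^2\le5\theta(B)\eta^{2/3}$.

Block $j\ge0$ consists of the slots $t_j\le t<t_{j+1}$, where $t_j=1+j\tau$. In it we use the correction

$$u_t=k_j\min(t-t_j,\;t_{j+1}-t).$$

The slope $k_j\in[-\frac12,\frac12]$ is chosen at the start of the block so that

$$\sum_{t_j\le t<t_{j+1}}\big(\psi(o_t+u_t)-\psi(o_t)\big)=-[D_{t_j}]_h. \tag{6}$$

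Such a slope exists by the intermediate value theorem. Indeed, continuity of $f$ gives $\psi'(z)\ge f(B)/\eta$ for $|z|\le B\eta+\tau/4$. The extreme slopes have $\sum|u_t|=\tau^2/8$, so they make the left side at least $h$ and at most $-h$.

Finally, maintain a price estimate $y_t$, starting from $y_1=o_1$:

$$m_t=\lfloor y_t-o_t-u_t\rfloor,\qquad\iota_t=d_t-\psi(o_t+u_t),\qquad y_{t+1}=y_t+\iota_t/8.$$

The argument of the floor changes by at most $\frac14+\frac14+\frac12$ per slot, so the policy is admissible.

*Step 1: the estimation error.* We use an exponential drift argument, as in [7]. Let $e_t=x_t-y_t$. Then $z_t=o_t+u_t+e_t+\omega_t$ with $\omega_t\in[0,1)$. The quantity

$$b_t=E[\iota_t\mid\mathcal G_t]=\psi(z_t)-\psi(o_t+u_t)$$

has the sign of $e_t+\omega_t$, and

$$2f(B+2)\min(|e_t+\omega_t|/\eta,\,1)\le|b_t|\le L|e_t+\omega_t|.$$

The increment of $e_t$ has absolute value at most $5/4$ and conditional mean $-b_t/8$. For $V_t=\cosh(e_t/\sqrt\eta)$, Taylor's theorem gives

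$$E[V_{t+1}\mid\mathcal G_t]\le\Big(1+\frac2\eta\Big)V_t-\frac{b_t}{8\sqrt\eta}\sinh\frac{e_t}{\sqrt\eta}.$$

Choose a large constant $C_1$. If $|e_t|\ge C_1\sqrt\eta$, the subtracted quantity is at least $3V_t/\eta$. Otherwise it is $O(1/\eta)$ and $V_t=O(1)$. In both cases,

$$E[V_{t+1}\mid\mathcal G_t]\le(1-1/\eta)V_t+C/\eta.$$

Since $|e_1|\le1/4$, we get $\sup_tE[V_t]\le C$. In terms of $L^8$ norms,

$$\|e_t\|_8\le C\sqrt\eta,\qquad\|b_t\|_8\le C/\sqrt\eta. \tag{7}$$

*Step 2: accumulated noise.* The Burkholder–Rosenthal inequality [3, Theorem 21.1] gives an absolute $C_*$ such that martingale differences bounded by 2 satisfy

$$\Big\|\sum\xi_t\Big\|_8\le C_*\Big(\Big\|\sum E[\xi_t^2\mid\mathcal G_t]\Big\|_4^{1/2}+2\Big).$$

Let $N$ be the sum of $\iota_t=\xi_t+b_t$ over $\ell$ consecutive slots. If $\ell\le\eta$, then

$$\|N\|_8\le C\sqrt\ell+C\ell/\sqrt\eta\le2C\sqrt\ell.$$

If $\ell>\eta$, use instead that $N/8$ is the increment of $x_t-e_t$ over those slots. The same inequality for the random walk, together with (7), again gives $\|N\|_8=O(\sqrt\ell)$. Hence, for every integer $i\ge1$,

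$$\|N\|_8\le C_2h\sqrt i\qquad\text{if }\ell\le i\tau. \tag{8}$$

Fix $J=\lceil C_2^8\rceil$. In a flat slot,

$$E[\xi_t^2\mid\mathcal G_t]=1-\psi(z_t)^2\le v+2L(|e_t|+\tau),$$

and the right side has $L^4$ norm $v+o(1)$. Also $J\tau/\sqrt\eta=o(h)$. So, for large $\eta$,

$$\|N\|_8\le2C_*h\sqrt i\qquad\text{if }\ell\le i\tau,\ i\le J,\text{ and all the slots are flat}. \tag{9}$$

*Step 3: the imbalance.* Let $N_j$ be the sum of $\iota_t$ over block $j$, and let $G_j=D_{t_j}-[D_{t_j}]_h$. By (6), $D_{t_{j+1}}=G_j+N_j$. Thus $G_{j+1}>0$ implies $G_{j+1}=G_j+N_j-h$, and symmetrically for $G_{j+1}<0$.

We have $G_0=0$. Going back to the last index at which $G$ was zero or had the opposite sign, as in Lindley's recursion [11], gives

$$|G_j|\le\max_{1\le i\le j}\big(|N_{j-i}+\dots+N_{j-1}|-ih\big)_+.$$

Since $(a-b)_+^2\le a^8/b^6$ for $a\ge0$ and $b>0$,

$$E[G_j^2]\le\sum_{i=1}^j\frac{\|N_{j-i}+\dots+N_{j-1}\|_8^8}{(ih)^6}.$$

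By (8), this is always at most $2C_2^8h^2$. Call block $j$ *good* if it and the $J$ preceding blocks are entirely flat. For a good block, use (9) for $i\le J$ and (8) for $i>J$. This gives $E[G_j^2]\le(2(2C_*)^8+1)h^2$.

All summands in (6) have the same sign. Therefore, within block $j$,

$$|D_t|\le|G_j|+h+\Big|\sum_{t_j\le s<t}\iota_s\Big|.$$

It follows that $E[D_t^2]\le Ch^2$ always, and that this holds with an absolute constant in good blocks. The other blocks have long-run frequency $O(\eta/W)$, or zero if $B=0$. For large $K$, $\langle D_t^2\rangle$ is thus at most an absolute constant times $h^2$. Finally, (5) gives $\langle n_t^2\rangle\le4\langle D_t^2\rangle$. ∎

#### A.2.2 Bounds for arbitrary policies

**Lemma 2.** *For each $A>0$ there is $c_A>0$ such that, for large $\eta$ and $W\ge\eta^{2/3}$, every policy satisfies*

$$\langle n_t^2\rangle\ge c_A\,\eta^{2/3}\,\big\langle\mathbf 1_{\{|x_t-p_a^t|\le A\eta\}}\big\rangle.$$

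*Proof.* Let $\ell=\lfloor\beta\eta^{2/3}\rfloor\le W$, with $\beta\le1$ to be chosen. Suppose $|x_t-p_a^t|\le A\eta$. For $t\le s<t+\ell$, the ask stays within $(A+1)\eta$ of the price. Hence

$$E[\xi_s^2\mid\mathcal G_s]\ge\Pr[d_s=1\mid\mathcal G_s]\Pr[d_s\ne1\mid\mathcal G_s]\ge v_A:=F(A+1)(1-F(A+1)).$$

Now $n_{t+\ell-1}$ is a $\mathcal G_t$-measurable quantity plus $\sum_s\xi_s+\sum_s(\psi_s-\psi_t)$, with sums over these $\ell$ slots. By (3), the last sum has absolute value at most $3L\ell^2$. The conditional standard deviation of $n_{t+\ell-1}$ is therefore at least $\sqrt{v_A\ell}-3L\ell^2$.

For small $\beta$, this is at least $\frac12\sqrt{v_A\ell}$. Squaring, taking expectations and averaging over $t$ proves the lemma. ∎

**Lemma 3.** *Let $\underline v=\liminf_T\frac1T\sum_{t\le T}E[\xi_t^2]$. For every policy and every integer $1\le\ell\le W$,*

$$\langle n_t^2\rangle^{1/2}+\ell\,\langle\psi_t^2\rangle^{1/2}\ge\sqrt{\ell\,\underline v}.$$

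*Proof.* Subtract from $n_t$ the sum of $\psi_s$ over the last $\ell$ slots. What remains is the sum of their $\xi_s$, plus older trades that are orthogonal to that sum. Its second moment is at least $\sum_sE[\xi_s^2]$. Apply the triangle inequality for the norm $(\frac1T\sum_{t\le T}E[Y_t^2])^{1/2}$ and let $T\to\infty$. ∎

#### A.2.3 Completing the proof

Lemma 1 with $B=0$ shows that, for large $\eta$, a 1-optimal policy has

$$\langle n_t^2\rangle\le C_3\eta^{2/3},\qquad\langle\delta_t^2\rangle\le C_3\eta^{2/3}. \tag{10}$$

*Part 1, lower bound.* We claim that $\langle\psi_t^2\rangle\ge c\eta^{-2/3}$. We may assume $\langle\psi_t^2\rangle\le1/4$. Since $E[\xi_t^2]=1-\Pr[d_t=0]-E[\psi_t^2]$, (3) and (10) give $\underline v\ge1/2$ for large $\eta$. Lemma 3 with $\ell=\lceil8C_3\eta^{2/3}\rceil\le W$ then gives

$$\ell\langle\psi_t^2\rangle^{1/2}\ge\sqrt{C_3}\,\eta^{1/3},$$

which proves the claim. By (3), $\eta^2\psi_t^2\le C\min(\rho_t,\eta^2)$. Hence $\bar R\ge c\eta^{4/3}$.

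*Part 1, upper bound.* With sums over the window ending at $t$,

$$W\psi_t=n_t-\sum_s\xi_s-\sum_s(\psi_s-\psi_t).$$

Using (3), (10) and $W\ge\eta^{2/3}$, we get

$$W\langle\psi_t^2\rangle^{1/2}\le\sqrt{C_3}\,\eta^{1/3}+\sqrt W+3LW^2\le CW^2/\eta.$$

Now (3), (4) and (10) give $\bar R\le CW^2$.

*Part 2.* Fix $\varepsilon'>0$, and choose $B$ with $C_0\theta(B)\le\varepsilon'$. For large $K$, Lemma 1 and 1-optimality give $\langle n_t^2\rangle\le2\varepsilon'\eta^{2/3}$.

If $|z_t|<\delta_t+A\eta$, then either $\delta_t>\eta$ or $|x_t-p_a^t|\le(A+2)\eta$. By (10) and Lemma 2, these events have total long-run frequency at most

$$C_3\eta^{-4/3}+2\varepsilon'/c_{A+2}.$$

This is at most $\varepsilon$ for small $\varepsilon'$ and large $K$.

For the loss, put $\phi(u)=uF(u)$. Then

$$E[l_t\mid\mathcal G_t]=\eta\,\phi\Big(\frac{z_t-\delta_t}\eta\Big)+\eta\,\phi\Big(\frac{-z_t-\delta_t}\eta\Big).$$

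Markov's inequality gives $\phi\ge-E|\zeta_1|$, and $\phi(u)\ge u/2$ for $u\ge0$. Apply the frequency bound with $\varepsilon=1/2$ and $A'=4A+8E|\zeta_1|$, enlarging $K$. The lower limit of the average loss is at least $\eta(A'/4-2E|\zeta_1|)=A\eta$. ∎

### A.3 Proof of Theorem 3

Let $\bar g$ be the mean reward when all spreads are zero and the trades are independent fair signs. In an exact slot, $d_t=\operatorname{sgn}\zeta_t$. Under an accurate policy, windows containing a non-exact slot have frequency zero. The reward is bounded above, so such a policy has long-run reward at most $\bar g$.

At zero spread, all trades are $\pm1$ almost surely. Expand the reward as a multilinear polynomial in these signs. Its constant term is $\bar g$. In the sum over time, reindex each other monomial by its latest factor. For some function $b$ of $H$ signs, every zero-spread policy then satisfies

$$E\sum_{t\le T}r_t=T\bar g+\sum_{H<t\le T}E\big[b(d_{t-H},\dots,d_{t-1})\,\psi(z_t)\big]+O(1).$$

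If $b\equiv0$, the second alternative holds.

Otherwise, choose a word $w$ with $b(w)\ne0$, and repeat the following round of $W$ slots. Quote the price for $H$ slots. In the last slot, set $z_t=\operatorname{sgn}b(w)$ if the trades spelled $w$, and otherwise stay. This policy is inaccurate and has long-run reward $\bar g+2^{-H}|b(w)|\psi(1)/W>\bar g$. ∎

### A.4 Proof of Theorem 4

#### A.4.1 An identity for the reward

Take $\sigma=0$ in the single-jump setting. Define on $\mathbb Z$

$$\tilde\psi(z)=(1-\sigma)\psi(z)+\tfrac\sigma2\big(\psi(z-1)+\psi(z+1)\big).$$

In both trader models, $\psi$ is odd, nondecreasing, and concave on the nonnegative integers. Hence $\psi^2/2\le\psi\tilde\psi\le\psi^2$. Define a potential by

$$\Psi(0)=0,\qquad\Psi(z+1)-\Psi(z)=\tfrac12\big(\tilde\psi(z)+\tilde\psi(z+1)\big).$$

Then $0\le\Psi(z)\le|z|$. Its second difference is $\chi(z)=\frac12(\tilde\psi(z+1)-\tilde\psi(z-1))\ge0$, which is at most $L$ for noisy traders.

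Let $d_t^0$ be the action trader $t$ would take at mid price $m_t$ and zero spread. Put

$$a_t=m_{t+1}-m_t,\qquad w_t=z_t-a_t,\qquad\Lambda_t=(d_t^0-a_t)\big(\tilde\psi(w_t)-\tilde\psi(z_t)\big).$$

Monotonicity gives $0\le\Lambda_t\le4$. Also $\Lambda_t=0$ if $a_t\in\{0,d_t^0\}$.

**Lemma 4.** *Every policy satisfies*

$$\begin{aligned}E\sum_{t=2}^T\tilde r_t\le{}&4E[\Psi(z_1)-\Psi(z_T)]-2\sum_{t\le T}E[\delta_t^2]\\&-\sum_{t<T}E\Big[(d_t^0)^2+(d_{t+1}^0)^2+2\psi(z_t)\tilde\psi(z_t)+2\Lambda_t-2\sigma\chi(w_t)\Big],\end{aligned}$$

*with equality for zero-spread policies.*

*Proof.* We have $d_t\in\{0,d_t^0\}$, and $d_t=d_t^0$ when $\delta_t=0$. Replacing $d_t^0$ by zero raises $\tilde r_{t+1}$ by at most 3. Replacing $d_{t+1}^0$ by zero raises it by at most $3+4$. Each slot with a positive spread thus gains at most 10 in total, and pays $12\delta_t^2$.

It remains to evaluate the zero-spread expression

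$$-(d_t^0)^2-(d_{t+1}^0)^2+2(2a_t-d_t^0)\,d_{t+1}^0.$$

Condition on everything up to the choice of $a_t$, before the next price step. The mean of $d_{t+1}^0$ is $\tilde\psi(w_t)$. For $a_t\in\{-1,0,1\}$, the definition of $\Psi$ gives

$$2\Psi(z_t)-2\Psi(w_t)=a_t\big(\tilde\psi(z_t)+\tilde\psi(w_t)\big).$$

Consequently,

$$(2a_t-d_t^0)\,\tilde\psi(w_t)=2\Psi(z_t)-2\Psi(w_t)-d_t^0\,\tilde\psi(z_t)-\Lambda_t.$$

Finally, $E[d_t^0\mid\mathcal G_t]=\psi(z_t)$ and $E\Psi(z_{t+1})=E[\Psi(w_t)+\frac\sigma2\chi(w_t)]$. Summing over $t$ proves the lemma. ∎

#### A.4.2 A single jump

Let $\nu=1-\alpha$ for classical traders and $\nu=1$ for noisy traders. Then $E[(d_t^0)^2\mid\mathcal G_t]\ge\nu$, with equality in exact slots. By Lemma 4, every policy earns at most

$$-2\nu T-2\sum_{t\le T}E[\psi(z_t)^2+\delta_t^2]+O(1). \tag{11}$$

The equality case shows that a zero-spread policy earns $-2\nu T-O(1)$ if its expected total number of non-exact slots is finite. Here we use that $a_t=0$ whenever slots $t$ and $t+1$ are both exact.

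Such a policy exists. For classical traders, use the sweep of Appendix A.1 and stop at the price.

For noisy traders, move one tick toward a maximum likelihood estimate of the price. Since $I$ is finite and $\psi$ is strictly increasing, the trade laws under two distinct prices have Bhattacharyya coefficient at most some $\beta<1$, uniformly in the mid price. Markov's inequality for the square root of the likelihood ratio shows that the estimate is wrong after $t$ trades with probability at most $|I|\beta^t$. A slot is exact if the preceding $|I|$ estimates were correct.

Comparing with (11), every maximizer has $\sum_{t\le T}E[\psi(z_t)^2+\delta_t^2]=O(1)$. Since $z_t^2\le|I|^2\psi(z_t)^2/\psi(1)^2$, part 1 follows.

#### A.4.3 A moving price

By Lemma 4, every policy has long-run reward at most

$$-2-\langle\psi(z_t)^2+2\delta_t^2\rangle+2\sigma L. \tag{12}$$

For comparison, use zero spread and a rounded linear curve:

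$$y_1=0,\qquad y_{t+1}=y_t+\sqrt\sigma\,d_t,\qquad m_t=\lfloor y_t\rfloor.$$

Its moves satisfy $a_t\in\{0,d_t\}$, so $\Lambda_t=0$. With $e_t=x_t-y_t$,

$$E[e_{t+1}^2]=E[e_t^2]-2\sqrt\sigma\,E[e_t\psi(z_t)]+2\sigma.$$

Since $|e_t-z_t|\le1$,

$$e_t\psi(z_t)\ge\frac{\psi(z_t)^2}L-|\psi(z_t)|\ge\frac{\psi(z_t)^2}{2L}-\frac L2.$$

Summing gives $E[e_T^2]=O(T)$ and $\langle\psi(z_t)^2\rangle\le2L\sqrt\sigma+L^2$. Both are trivial if $\sigma=0$. In particular $E\Psi(z_T)=o(T)$, so by Lemma 4 this policy has long-run reward at least $-2-4L\sqrt\sigma-2L^2$.

Comparing with (12), an $\varepsilon$-optimal policy has

$$\langle\psi(z_t)^2+2\delta_t^2\rangle\le6L\sqrt\sigma+2L^2+\varepsilon.$$

Now (4) proves part 2.

#### A.4.4 The matching lower bound

We use Le Cam's two-point method. Let $\mathcal I$ be the Fisher information of $f$, and put

$$\beta=\min\Big(1,\frac1{32\sqrt{\mathcal I}}\Big),\qquad\ell=\lfloor\beta\eta/\sqrt\sigma\rfloor.$$

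When $\eta\sqrt\sigma$ is large, $1\le\sigma\ell\le\eta^2$ and $\sigma\ell\asymp\eta\sqrt\sigma$.

Fix $t>\ell$, and let $X_s=x_s-x_{t-\ell}$ for $t-\ell<s\le t$. Reveal to the market maker all valuations before slot $t$, all prices through slot $t-\ell$, and the unordered pair of paths $\{X,-X\}$. Its original quotes can be computed from this information and its own randomness.

Given the pair, the two paths have equal prior probability. Use the convention $\int(\sqrt p-\sqrt q)^2$ for squared Hellinger distance. Between $f$ and its shift by $a$, this is at most $\mathcal Ia^2/4$, and it is subadditive over products. The total variation distance $\mathrm{TV}$ between the two laws of the valuations therefore satisfies

$$E[\mathrm{TV}]\le\Big(\frac{\mathcal I}{\eta^2}\sum_sE[X_s^2]\Big)^{1/2}\le\beta\sqrt{\mathcal I}\le\frac1{32}.$$

Given the pair, the ask misses $x_t$ by at least $|X_t|$ with probability at least $(1-\mathrm{TV})/2$. Also $E[X_t^2]=\sigma\ell$ and $E[X_t^4]\le4(\sigma\ell)^2$. The Paley–Zygmund inequality gives $\Pr[X_t^2\ge\sigma\ell/2]\ge1/16$.

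Thus $\rho_t\ge\sigma\ell/2$ with probability at least $\frac12(\frac1{16}-\frac1{32})$. This yields $\bar R\ge\sigma\ell/128$ and proves part 3.

#### A.4.5 Necessity of the coefficient

Let the price be known and let $\kappa<4$. The reward in slot $t+1$ is the reward for $\kappa=4$ minus $(4-\kappa)a_td_{t+1}$.

Repeat the following cycle at zero spread. From an exact slot, move one tick in the direction of the trade. Wait for a trade that points back toward the price, and follow it. Every move has $\Lambda_t=0$. The expected number of non-exact slots in a cycle is $2/(1+\psi(1))\le2$.

The mean of $a_td_{t+1}$ is $-\psi(1)$ for the outward move and zero for the return. By Lemma 4, each cycle gains in expectation at least

$$(4-\kappa)\psi(1)-4\psi(1)^2$$

over the baseline of $-2$ per slot. This is positive for large $\eta$, since $0<\psi(1)\le2f(0)/\eta$. The policy therefore earns at least $(-2+c)T-O(1)$ for some $c>0$.

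On the other hand, each move is adjacent to a non-exact slot. By (11), a policy with $M_T$ expected non-exact slots earns at most $-2T+2(4-\kappa)M_T+O(1)$. Every maximizer thus has $M_T=\Omega(T)$, which proves part 4. ∎
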